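# An Anchored Variable Metric Proximal Point Algorithm for Finite Sums with Few Large Curvatures at Each Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an inexact variable metric proximal point algorithm for composite finite sums that provably benefits from curvature information. Suppose that, at each point, the Hessians of the $n$ components are bounded by $L_k$ outside of fewer than $k$ directions. These directions are unknown and may change arbitrarily from one point to another. For $\mu$-strongly convex problems, the algorithm reaches accuracy $\varepsilon$ with $\tilde O\big(k(n+\sqrt{nL_k/\mu})\log(1/\varepsilon)\big)$ component evaluations in expectation. The bound is dimension-free, requires no continuity of the Hessians, and involves the usual smoothness constant only through logarithms. The case $k=1$ is the rate of Catalyst and Katyusha, and larger values of $k$ can improve on it by polynomial factors. For a single function, we prove that the bound is optimal among deterministic methods, up to logarithms. In particular, the additive rate of conjugate gradient does not survive when the directions of large curvature are allowed to move.

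## 1 Introduction

Many estimation problems in machine learning and signal processing take the form

$$
\min_{x\in\mathbb R^d}\Big\{f(x)\triangleq f_0(x)+\psi(x)\Big\},\qquad f_0(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\tag{1}
$$

where each $f_i$ is convex and $L$-smooth, and $\psi$ is a known proper closed convex function, such as a sparsity-inducing penalty. We measure complexity by the number of *oracle calls*, each of which returns $f_i(x)$ and $\nabla f_i(x)$ for one index and one point.

Incremental methods take advantage of the sum in (1), whereas Quasi-Newton methods take advantage of curvature. Lin, Mairal and Harchaoui [1] combine the two in QuickeNing, which runs L-BFGS on the Moreau envelope of $f$. With smoothing parameter $\kappa$ and an inner solver of linear rate $\tau_{\mathcal M}$, they obtain the complexity $\tilde O\big(\frac{\mu+\kappa}{\tau_{\mathcal M}\mu}\log\frac1\varepsilon\big)$ for $\mu$-strongly convex objectives. For SVRG, this is at best $\tilde O((n+L/\mu)\log(1/\varepsilon))$, which shows no gain from the variable metric.

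Catalyst [2] and Katyusha [3] reduce $L/\mu$ to $\sqrt{nL/\mu}$. In high dimension, this is essentially the best possible bound in terms of $n$, $L$ and $\mu$ [4], so further progress requires a finer description of curvature. For quadratics, the spectrum of the Hessian provides one. For other functions, the Hessian varies with the point, and what has been learned about it in one place may be useless in another.

Our main contribution is to show that a spectral bound holding *separately at each point* is sufficient. Let $L_k$ be the largest curvature that remains after discarding, at each point, fewer than $k$ directions (Definition 1). The resulting complexities are as follows, up to logarithmic factors.

| Method | Oracle calls | Setting |
|---|---|---|
| QuickeNing-SVRG [1] | $n+L/\mu$ | Problem (1) |
| Catalyst, Katyusha [2, 3] | $n+\sqrt{nL/\mu}$ | Problem (1) |
| Cutting planes [5, 6] | $nd$ | Problem (1) |
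| Conjugate gradient, and [7] | $\min_k\,(k+\sqrt{L_k/\mu})$ | $n=1$, $f$ quadratic |
| **Theorem 1** | $\min_k\,k\,(n+\sqrt{nL_k/\mu})$ | Problem (1) |

The last line recovers the second for $k=1$ and the third for $k=d+1$. Intermediate values can beat both. For instance, suppose that the $j$-th eigenvalue of $\nabla^2f_0(x)$ is at most $Lj^{-p}$ for all $j$ and $x$. Then $\tilde O((L/\mu)^{1/p})$ passes over the data suffice, which improves on Nesterov's rate as soon as $p>2$. Theorem 2 shows that the multiplicative factor $k$ cannot be avoided.

The analysis rests on a volume inequality. Although the directions of large curvature move, the approximate subgradients at a fixed *anchor* point stay close to a subspace of dimension $\tilde O(k)$. We therefore build a low-rank metric from such vectors only, and discard it when the anchor changes.

Section 2 reviews related work and sets up our tools. Section 3 describes the algorithm and Section 4 analyzes it. The lower bound is proved in Section 5, and Section 6 discusses limitations.

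## 2 Related work and preliminaries

### 2.1 Exploiting curvature with first-order information

Jiang and Mokhtari [8] obtain a Quasi-Newton method that is globally faster than accelerated gradient descent; see also [9]. The gain depends on the dimension and relies on a Lipschitz Hessian. Closest to our work, Liu et al. [7] also assume bounds on the spectrum at each point. They obtain the rate in the table for quadratics. Their extension to other functions depends polynomially on the Lipschitz constant of the Hessian, an assumption that we remove.

Other works treat difficulties of low dimension whose structure is given, such as a few functional constraints [10] or a small block of dual variables [11]. For functions made of finitely many smooth pieces, Han and Lewis [12] and Zhang and Sra [13] prove linear convergence of multipoint and bundle methods, and accelerated variants appear in [14]. These guarantees involve the number of pieces. We assume no such decomposition and only count large eigenvalues locally.

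Several of our ingredients are classical. Tables of lower bounds come from SDCA and MISO [15, 16, 2]. Phases that reduce a certified gap, with queries taken between a model point and the best known point, come from accelerated level methods [17]. Localization by centroids is described in [5], and we pay for cuts with a regularized determinant, in the spirit of [6]. The proof of Lemma 1 adapts the gradient-image argument behind the Alexandrov maximum principle [18].

### 2.2 Pointwise curvature constants

Since $\nabla f_i$ is Lipschitz, $\nabla^2f_i$ exists almost everywhere.

**Definition 1.** For $k\ge1$, let $L_k\geq 0$ be the smallest number with the following property. For almost every $x$, there is a subspace $V_x$ of codimension less than $k$ such that

$$
v^\top\nabla^2f_i(x)v\le L_k\|v\|^2\qquad\text{for all }v\in V_x\text{ and }i=1,\dots,n.
$$

Thus $L\ge L_1\ge L_2\ge\dots\ge L_{d+1}=0$. For $n=1$, $L_k$ is the essential supremum of the $k$-th largest eigenvalue of the Hessian. In general, $\nabla^2f_i\preceq n\nabla^2f_0$ gives

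$$
L_k\le n\,\operatorname*{ess\,sup}_x\lambda_k(\nabla^2f_0(x)).\tag{2}
$$

**Example.** Let $f_i(x)=g_i(x)+\Phi_i(c_1(x),\dots,c_r(x))$, with all functions convex, smooth and twice differentiable. Assume that the $g_i$ and $c_j$ are $1$-smooth, that the $c_j$ are Lipschitz, and that $\Phi_i$ is nondecreasing with $\|\nabla\Phi_i\|_1\le1$. Smoothed maxima and penalties have this form. Taking $V_x$ orthogonal to the vectors $\nabla c_j(x)$ shows that $L_{r+1}\le2$, however large the curvature of $\Phi_i$ may be.

A fixed matrix bound on the Hessian misses this structure. Take $n=1$, $g_1=0$, $c_1(x)=\sqrt{1+\|x\|^2}$ and $\Phi_1(t)=\eta\log(1+e^{(t-2)/\eta})$. Then $L_2\le1$, but the radial curvature is at least $3/(16\eta)$ whenever $\|x\|=\sqrt3$. Every matrix that dominates all the Hessians therefore dominates $\frac3{16\eta}I$.

### 2.3 Moreau envelopes and proximal point acceleration

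For $B\succ0$, write $\|x\|_B^2=x^\top Bx$. The Moreau envelope of a proper closed convex function $h$ in this metric is

$$
v\mapsto\min_x\Big\{h(x)+\tfrac12\|x-v\|_B^2\Big\}.
$$

It is convex and has the same infimum as $h$. Its gradient at $v$ is $B(v-p)$, where $p$ is the minimizer above.

We also use the following guarantee, stated with an upper bound on the initial gap.

**Proposition 1 (Inexact accelerated proximal point [2, Theorem 3.1]).** *Let $f$ be $\mu$-strongly convex and $\Gamma\ge f(x_0)-f^*$. For $\kappa>0$, set*

$$
q=\frac{\mu}{\mu+\kappa},\qquad\rho=\frac{\sqrt q}2,\qquad\varepsilon_t=\frac29\Gamma(1-\rho)^t.
$$

*Starting from $y_0=x_0$, let $x_t$ minimize $f+\frac\kappa2\|\cdot-y_{t-1}\|^2$ up to error $\varepsilon_t$, and let*

$$
y_t=x_t+\frac{1-\sqrt q}{1+\sqrt q}(x_t-x_{t-1}).\tag{3}
$$

*Then $f(x_t)-f^*\le\frac{32}q(1-\rho)^{t+1}\Gamma$.*

## 3 An anchored variable metric algorithm

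Fix $k\ge1$ and $\kappa>0$ such that $n\kappa\ge L_k$. The sub-problems in Proposition 1 have the form

$$
h=f_0+\Psi,\qquad\Psi=\psi+\frac\kappa2\|\cdot-y\|^2.
$$

Standard incremental methods solve them in $\tilde O(n)$ calls when $\kappa\ge L/n$. We will solve them in $\tilde O(kn)$ calls under the weaker condition $\kappa\ge L_k/n$.

### 3.1 The main algorithm

**Certificates.** A *table* is a family $\ell=(\ell_1,\dots,\ell_n)$ of affine functions with $\ell_i\le f_i$. It defines the model $h_\ell=\frac1n\sum_i\ell_i+\Psi\le h$. A *certificate* $(c,\ell)$ consists of a point $c\in\operatorname{dom}\psi$, called the anchor, and a table. Its *gap* is $h(c)-\min h_\ell$, which bounds $h(c)-\min h$ from above.

**Warm starts.** For the sub-problem centered at $y$, we initialize $\ell_i$ with the tangent of $f_i$ at $y$, and take

$$
c=\operatorname*{arg\,min}_x\Big\{h_\ell(x)+\frac L2\|x-y\|^2\Big\}.\tag{4}
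$$

> **Algorithm 1 (Outer loop).** Input: $x_0,\Gamma,\varepsilon,k,\kappa$. Set $y_0=x_0$.
>
> For $t=1,\dots,\lceil\rho^{-1}\log(32\Gamma/(q\varepsilon))\rceil$:
>
> 1. Build the warm start (4) for the sub-problem centered at $y_{t-1}$.
> 2. While the gap exceeds $\varepsilon_t$, replace $(c,\ell)$ by $\mathsf{Refine}(c,\ell)$.
> 3. Set $x_t=c$ and compute $y_t$ by (3).
>
> Output the last iterate $x_t$.

### 3.2 Solving the sub-problems

The procedure $\mathsf{Refine}$ receives a certificate $(c,\ell^0)$ of gap $\Delta>0$. By adding a constant to $\Psi$, we assume in its description and analysis that

$$
\min h_{\ell^0}=0,\qquad h(c)=\Delta .
$$

Let $\bar x$ minimize $h_{\ell^0}$. We use the parameters

$$
m=1+\Big\lceil(k-1)\log_2\Big(1+\frac L{n\kappa}\Big)\Big\rceil,\qquad J=1+\lfloor\log_2(24n)\rfloor,\qquad\alpha=2^{17}m\kappa,
$$

and the smallest integer $N\ge2$ such that

$$
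N/5\ \ge\ 1+mJ\log(1+400L/\alpha)+2^{17}m\log N.\tag{5}
$$

The numerical constants have not been optimized.

**The metric.** The procedure maintains a subspace $U$, with orthogonal projector $P_U$, and the metric

$$
B=\alpha I+400L\,P_U .
$$

As in limited-memory Quasi-Newton methods, this is a multiple of the identity plus a low-rank term built from differences of gradients.

**Localization.** Points are selected by a centroid rule for the Gaussian measure $\gamma=\mathcal N\big(\bar x,\frac{\Delta}{4\alpha\log N}I\big)$.

> **Algorithm 2 ($\mathsf{Refine}$).** Input: $(c,\ell^0)$. Evaluate all $f_i(c)$, and set $U=\{0\}$, $P=\mathbb R^d$, $\mathcal L=\{\ell^0\}$.
>
> While $\min_x\max_{\ell\in\mathcal L}h_\ell(x)<\Delta/4$:
>
> 1. Let $v$ be the centroid of $\gamma$ restricted to $P$.
> 2. Call $(\ell,g)=\mathsf{Separate}(v)$. This may enlarge $U$, or end $\mathsf{Refine}$ early.
> 3. Add $\ell$ to $\mathcal L$, and replace $P$ by $P\cap\{x:\langle g,x-v\rangle\le0\}$.
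>
> Return $c$ and a convex combination $\ell$ of the tables in $\mathcal L$ that maximizes $\min h_\ell$.

**Inner loop.** The procedure $\mathsf{Separate}$ raises the Moreau envelope of the model at $v$, one component at a time. For the current table and metric, let $H$ and $p$ be the value and the minimizer of

$$
\min_x\Big\{h_\ell(x)+\tfrac12\|x-v\|_B^2\Big\},\tag{6}
$$

and let $z=(c+p)/2$. For each index $i$, let $t_i$ be the tangent of $f_i$ at $z$, and define

$$
a_i=f_i(c)-\ell_i(c),\qquad\hat\delta_i=t_i(p)-\ell_i(p),\qquad\delta_i=\min(\hat\delta_i,n\Delta).
$$

The candidate minorant is

$$
\ell_i'=\begin{cases}t_i&\text{if }\hat\delta_i\le n\Delta,\\ \ell_i+\dfrac{n\Delta}{\hat\delta_i}(t_i-\ell_i)&\text{otherwise.}\end{cases}
$$

In both cases, $\ell'_i\le f_i$ and $\ell'_i(p)-\ell_i(p)=\delta_i$. Put $w_i=\nabla\ell_i'-\nabla\ell_i$. The index $i$ is called

- *active* if $\delta_i\ge(a_i+\Delta)/24$;
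- *stiff* if it is active and $\operatorname{dist}(w_i,U)^2>n\alpha\delta_i/2$.

These quantities are computed only for the sampled index.

> **Algorithm 3 ($\mathsf{Separate}$).** Input: $v$. Set $\ell=\ell^0$, and repeat:
>
> 1. Compute $H$, $p$ and $z$. If $H\ge\Delta/2$, return $\ell$ and $g=B(v-p)$.
> 2. With probability $1/n$, evaluate $h(z)$. If it is evaluated and $h(z)\le7\Delta/8$, end $\mathsf{Refine}$ with output $(z,\ell^0)$.
> 3. Draw $i$ uniformly. If $i$ is stiff, replace $U$ by $U+\operatorname{span}(w_i)$. If $i$ is active but not stiff, replace $\ell_i$ by $\ell_i'$.

Querying at the midpoint $z$ rather than at $p$ is what keeps every candidate minorant accurate at the anchor. For $n=1$, the whole algorithm is deterministic.

## 4 Convergence and complexity analysis

We first prove the volume inequality. We then bound the rank of the metric and the number of cuts, and deduce the cost of the sub-problems and the global complexity.

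### 4.1 Properties of approximate subgradients

Recall that $g$ is an $\epsilon$-subgradient of $f_i$ at $c$ if $f_i(c+u)\ge f_i(c)+\langle g,u\rangle-\epsilon$ for all $u$. Equivalently, $g$ is the slope of an affine minorant that is within $\epsilon$ of $f_i$ at $c$.

**Lemma 1 (Volume inequality).** *Let $\epsilon,\lambda>0$ with $\lambda\ge L_k$, and let $m\ge1$ be an integer with $m\ge(k-1)\log_2(1+L/\lambda)$. For $j=1,\dots,m$, let $g_j$ and $g_j'$ be $\epsilon$-subgradients of some component $f_{i_j}$ at a common point $c$, and put $w_j=g_j-g_j'$. Then, for at least one $j$,*

$$
\operatorname{dist}\big(w_j,\operatorname{span}(w_1,\dots,w_{j-1})\big)^2\le2^{10}m\lambda\epsilon .
$$

*Proof.* We may assume that the $w_j$ are linearly independent. Let $S$ be their span and $\mathcal V$ the volume of the parallelepiped that they generate. Then $\mathcal V$ is the product of the $m$ distances in the statement.

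By Fubini's theorem, for almost every $c'$, the property in Definition 1 holds almost everywhere on $c'+S$. The vectors $g_j,g_j'$ are $\epsilon'$-subgradients at $c'$, with $\epsilon'\to\epsilon$ as $c'\to c$. By passing to the limit, we may thus assume that the property holds almost everywhere on $c+S$.

Define the convex function

$$
\varphi(u)=\frac1m\sum_{j=1}^m\Big(f_{i_j}(c+u)-f_{i_j}(c)-\tfrac12\langle g_j+g_j',u\rangle\Big),\qquad u\in S .
$$

We have $\varphi(0)=0$. Using the better of the two subgradient inequalities in each term gives

$$
\varphi(u)\ge\frac1{2m}\sum_j|\langle w_j,u\rangle|-\epsilon.\tag{7}
$$

Consider the Lipschitz map $A(u)=\nabla\varphi(u)+\lambda u$ from $S$ to $S$. Let $\theta\in S$ satisfy $\|\theta\|^2\le2\lambda\epsilon$, and let $u$ minimize $\varphi(u)+\frac\lambda2\|u\|^2-\langle\theta,u\rangle$. Then $A(u)=\theta$, and comparison with the origin yields

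$$
\varphi(u)\le\langle\theta,u\rangle-\frac\lambda2\|u\|^2\le\frac{\|\theta\|^2}{2\lambda}\le\epsilon .
$$

By (7), $u$ belongs to the set $\Omega=\{u\in S:\sum_j|\langle w_j,u\rangle|\le4m\epsilon\}$. Hence $A(\Omega)$ contains a ball of radius $\sqrt{2\lambda\epsilon}$, and therefore a cube of side $\sqrt{8\lambda\epsilon/m}$. On the other hand, $\Omega$ is a linear image of an $\ell_1$-ball, and

$$
\operatorname{vol}\Omega=\frac{(8m\epsilon)^m}{m!\,\mathcal V}\le\frac{(8e\epsilon)^m}{\mathcal V}.
$$

For almost every $u$, the Hessian of $\varphi$ is bounded by $L$ on $S$ and by $\lambda$ on $S\cap V_{c+u}$. At most $k-1$ of its eigenvalues can then exceed $\lambda$, so

$$
\det\nabla A(u)\le(2\lambda)^m(1+L/\lambda)^{k-1}\le(4\lambda)^m .
$$

This estimate does not involve the eigenvectors. The area formula now gives

$$
(8\lambda\epsilon/m)^{m/2}\le\operatorname{vol}A(\Omega)\le(32e\lambda\epsilon)^m/\mathcal V .
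$$

Thus $\mathcal V^{2/m}\le128e^2m\lambda\epsilon\le2^{10}m\lambda\epsilon$, and the smallest distance satisfies the claim. ∎

### 4.2 Properties of the metric

We call *step* an iteration of $\mathsf{Separate}$ that goes past its first line. At the beginning of a step, $H<\Delta/2$.

**Lemma 2 (Sufficient increase).** *At every step, the following hold.*

1. *If $i$ is active, then $\nabla\ell_i$ and $\nabla\ell_i'$ are $25\delta_i$-subgradients of $f_i$ at $c$.*
2. *If $i$ is active but not stiff, replacing $\ell_i$ by $\ell_i'$ increases $H$ by at least $\delta_i/(2n)$.*
3. *We have $\frac1n\sum_ia_i<2\Delta$.*

*Proof.* The affine function $\ell_i'-\ell_i$ is nonnegative at $z$, because $t_i(z)=f_i(z)\ge\ell_i(z)$. It equals $\delta_i$ at $p$. Since $z$ is the midpoint of $c$ and $p$,

$$
\ell_i'(c)\ge\ell_i(c)-\delta_i.\tag{8}
$$

For an active index, both minorants are therefore within $a_i+\delta_i\le25\delta_i$ of $f_i$ at $c$. This is the first claim.

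By $L$-smoothness, any $\epsilon$-subgradient at $c$ is within distance $\sqrt{2L\epsilon}$ of $\nabla f_i(c)$. Hence $\|w_i\|^2\le200L\delta_i$ for an active index. If this index is not stiff, then

$$
\|w_i\|_{B^{-1}}^2\le\frac{\operatorname{dist}(w_i,U)^2}\alpha+\frac{\|w_i\|^2}{400L}\le n\delta_i .
$$

The objective in (6) is $1$-strongly convex for $\|\cdot\|_B$. After the replacement, its minimum is thus at least

$$
\min_x\Big\{H+\tfrac12\|x-p\|_B^2+\frac{\delta_i+\langle w_i,x-p\rangle}n\Big\}=H+\frac{\delta_i}n-\frac{\|w_i\|^2_{B^{-1}}}{2n^2}\ge H+\frac{\delta_i}{2n}.
$$

For the last claim, let $\bar a=\frac1n\sum_ia_i=h(c)-h_\ell(c)$. When $\mathsf{Separate}$ starts, $\bar a\le\Delta$ and $H\ge0$. By (8), a replacement increases $\bar a$ by at most $\delta_i/n$, which is at most twice the increase in $H$. Enlarging $U$ leaves $\bar a$ unchanged and does not decrease $H$. Therefore $\bar a\le\Delta+2H<2\Delta$. ∎

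**Lemma 3 (Rank of the metric).** *Throughout a call to $\mathsf{Refine}$, $\dim U\le(m-1)J$.*

*Proof.* An active index satisfies $\Delta/24\le\delta_i\le n\Delta$. Cover this range with $J$ intervals of the form $[s,2s)$, and suppose that $m$ of the vectors added to $U$ have their $\delta_i$ in the same interval.

By Lemma 2, each of them is a difference of two $50s$-subgradients of a component at $c$. Put $\lambda=n\kappa$. By stiffness, the squared distance of each vector to the span of the earlier ones exceeds

$$
n\alpha s/2=2^{16}m\lambda s>2^{10}m\lambda\cdot50s .
$$

This contradicts Lemma 1. ∎

### 4.3 Number of cuts

We use Grünbaum's inequality for log-concave distributions [19, Lemma 5.12]: every half-space that contains the centroid has probability at least $1/e$.

**Lemma 4 (Length of the localization loop).** *The procedure $\mathsf{Refine}$ calls $\mathsf{Separate}$ at most $N$ times.*

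*Proof.* Suppose that the loop condition still holds after $N$ completed calls. Then some point $u$ satisfies $h_\ell(u)<\Delta/4$ for all $\ell\in\mathcal L$. Since $h_{\ell^0}$ is $\kappa$-strongly convex with minimum zero,

$$
\|u-\bar x\|^2\le\Delta/(2\kappa).\tag{9}
$$

Let $B$ be the final metric, which dominates all earlier ones, and let $E=\{x:\|x-u\|_B^2\le\Delta/2\}$. Consider a call at a point $v$ that returned $(\ell,g)$. The Moreau envelope of $h_\ell$, in the metric at the end of that call, has value at least $\Delta/2$ and gradient $g$ at $v$. Its value at any $x\in E$ is at most $h_\ell(u)+\frac12\|x-u\|_B^2<\Delta/2$. By convexity, $\langle g,x-v\rangle<0$ on $E$. Thus $g\ne0$ and

$$
\langle g,v-u\rangle\ge\sqrt{\Delta/2}\,\|g\|_{B^{-1}}.\tag{10}
$$

Let $\nu=\mathcal N\big(u,\frac\Delta{4\log N}B^{-1}\big)$. By (10), each cutting hyperplane lies at least $\sqrt{2\log N}$ standard deviations from $u$. Each cut therefore removes $\nu$-mass at most $1/(2N)$, and $\nu(P)\ge1/2$. In contrast, Grünbaum's inequality gives $\gamma(P)\le(1-1/e)^N$. By the data processing inequality,

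$$
\mathrm{KL}(\nu\|\gamma)\ge\nu(P)\log\frac1{\gamma(P)}-\log2>\frac N5-1 .
$$

Since $B\succeq\alpha I$, the formula for the divergence between Gaussians, Lemma 3 and (9) also give

$$
\mathrm{KL}(\nu\|\gamma)\le\frac12\log\det\frac B\alpha+\frac{2\alpha\log N}\Delta\|u-\bar x\|^2\le mJ\log\Big(1+\frac{400L}\alpha\Big)+2^{17}m\log N .
$$

Together, these two bounds contradict (5). ∎

### 4.4 Complexity of the sub-problems

**Proposition 2 (Gap reduction).** *The procedure $\mathsf{Refine}$ returns a certificate of gap at most $7\Delta/8$, after $O(nN)$ oracle calls in expectation.*

*Proof.* An early exit returns $(z,\ell^0)$, whose gap is $h(z)\le7\Delta/8$. At a normal exit, the minimax theorem on the simplex of weights shows that the returned table satisfies $\min h_\ell\ge\Delta/4$. The gap is then at most $3\Delta/4$.

To count the steps, we assign a *credit* to each of them. The credit is $1$ if the step causes an early exit or enlarges $U$. It is $8\delta_i/(n\Delta)$ if the step replaces $\ell_i$, and $0$ otherwise.

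*The total credit is bounded.* Within one call to $\mathsf{Separate}$, Lemma 2 shows that the replacements other than the last satisfy $\sum\delta_i/(2n)<\Delta/2$. The last one has $\delta_i\le n\Delta$. Replacements thus earn at most $16$ per call. By Lemmas 3 and 4, the total credit is at most $1+mJ+16N=O(N+mJ)$.

This quantity is $O(N)$ whenever $\log(1+400L/\alpha)\ge\log 2$, by (5). Otherwise $\alpha>400L$, so every active index satisfies $\|w_i\|^2\le200L\delta_i\le n\alpha\delta_i/2$. In that case $U$ is never enlarged, and the total credit is again $O(N)$.

*Each step has conditional expected credit at least $1/n$.* If $h(z)\le7\Delta/8$, the early exit occurs with probability $1/n$. Suppose now that $h(z)>7\Delta/8$. If some index is stiff, it is drawn with probability $1/n$. It remains to treat the case where no index is stiff. We have

$$
f_i(z)=\tfrac12t_i(c)+\tfrac12t_i(p)\le\tfrac12f_i(c)+\tfrac12\ell_i(p)+\tfrac12\hat\delta_i .
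$$

Average over $i$, and use the convexity of $\Psi$ and $h_\ell(p)\le H<\Delta/2$. This yields

$$
\frac{7\Delta}8<h(z)\le\frac\Delta2+\frac\Delta4+\frac1{2n}\sum_i\hat\delta_i,
$$

so $\sum_i\hat\delta_i>n\Delta/4$. We claim that

$$
\sum_{i\text{ active}}\delta_i\ge n\Delta/8.\tag{11}
$$

If some $\hat\delta_i$ is at least $n\Delta$, then $\delta_i=n\Delta$. This index is active because $a_i<2n\Delta$ by Lemma 2, and (11) follows. Otherwise $\delta_i=\hat\delta_i$ for all $i$. The inactive indices then contribute at most $\sum_i(a_i+\Delta)/24\le n\Delta/8$ to the sum, and (11) follows again. The expected credit is therefore at least $\frac1n\cdot\frac8{n\Delta}\cdot\frac{n\Delta}8=\frac1n$.

Summing over the steps shows that their expected number is $O(nN)$. Each step uses at most two oracle calls in conditional expectation, and the initialization uses $n$. ∎

**Lemma 5 (Warm start).** *Let $x^*$ minimize $f$. The certificate (4) has gap at most $2L(1+L/\kappa)\|y-x^*\|^2$.*

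*Proof.* Smoothness gives $h(c)-h_\ell(c)\le\frac L2\|c-y\|^2$. Since $L(y-c)\in\partial h_\ell(c)$ and $h_\ell$ is $\kappa$-strongly convex, we also have $h_\ell(c)-\min h_\ell\le\frac{L^2}{2\kappa}\|c-y\|^2$. The map $y\mapsto c$ is the proximal gradient step for $f$ with step size $1/(L+\kappa)$. It is nonexpansive and fixes $x^*$, so $\|c-y\|\le2\|y-x^*\|$. ∎

### 4.5 Global complexity

**Theorem 1 (Global complexity for strongly convex objectives).** *Let $f$ in (1) be $\mu$-strongly convex, let $\Gamma\ge f(x_0)-f^*$, and let $0<\varepsilon\le\Gamma/2$. For any $k\ge1$, Algorithm 1 with $\kappa=\mu+L_k/n$ returns a point $x$ with $f(x)-f^*\le\varepsilon$. Its expected number of oracle calls is*

$$
O\bigg(k\Big(n+\sqrt{\frac{nL_k}\mu}\Big)\,\Lambda^4\Big(\Lambda+\log\frac\Gamma\varepsilon\Big)\bigg),\qquad\Lambda=\log\big(2nk(1+L/\mu)\big).
$$

*Proof.* The accuracy of each sub-problem is certified, so Proposition 1 applies on every run and gives the claimed error. The number of outer iterations is $O\big(\sqrt{\kappa/\mu}\,(\Lambda+\log(\Gamma/\varepsilon))\big)$.

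Set $x_{-1}=x_0$. Proposition 1 and strong convexity give $\|x_j-x^*\|^2=O(\varepsilon_t/(q\mu))$ for $j\in\{t-2,t-1\}$. By (3), the same estimate holds for $y_{t-1}$. Lemma 5 then bounds the ratio between the initial gap of the $t$-th sub-problem and $\varepsilon_t$ by

$$
O\Big(\frac{L(1+L/\kappa)}{q\mu}\Big)=O\big((1+L/\mu)^3\big).
$$

Each outer iteration therefore calls $\mathsf{Refine}$ $O(\Lambda)$ times.

Finally, $m=O(k\Lambda)$ and $J=O(\Lambda)$, so (5) gives $N=O(k\Lambda^3)$. We conclude with Proposition 2 and the inequality $n\sqrt{\kappa/\mu}\le n+\sqrt{nL_k/\mu}$. ∎

**Choice of $k$ and $\kappa$.** The proof is unchanged if $L_k$ is replaced by an upper bound of order at most $n(\mu+L)$. Moreover, the validity of a returned certificate does not depend on the condition $n\kappa\ge L_k$, which is needed only to bound the cost. One may thus interleave copies of the algorithm and stop when the first one finishes. It suffices to try powers of two for $k\le2(1+\sqrt{L/\mu})$ and for $\kappa/\mu\le2(1+L/\mu)$, since larger values of $k$ never beat $k=1$. This attains

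$$
\tilde O\Big(\min_{k\ge1}\,k\big(n+\sqrt{nL_k/\mu}\big)\log(\Gamma/\varepsilon)\Big)
$$

without knowledge of the constants $L_k$.

**Corollary 1 (Convex objectives).** *If $f$ is convex and has a minimizer within distance $R$ of $x_0$, then accuracy $\varepsilon$ is reached with $\tilde O\big(k(n+\sqrt{nL_kR^2/\varepsilon})\big)$ oracle calls in expectation.*

*Proof.* Add $\frac\mu2\|\cdot-x_0\|^2$ to $\psi$, with $\mu=\varepsilon/R^2$. This raises the minimum by at most $\varepsilon/2$, and the new minimizer is within distance $R$ of $x_0$. One proximal gradient step gives a point with gap at most $LR^2/2$. Apply Theorem 1 from this point, with accuracy $\varepsilon/2$. ∎

**Corollary 2 (Decaying spectra).** *Let $f$ be $\mu$-strongly convex and $p>0$. Suppose that $\lambda_j(\nabla^2f_0(x))\le Cj^{-p}$ for all $j$ and almost all $x$, with $C\ge\mu$. Then $\tilde O\big(n(C/\mu)^{1/p}\log(\Gamma/\varepsilon)\big)$ oracle calls suffice in expectation.*

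*Proof.* For $k=\lceil(C/\mu)^{1/p}\rceil$, inequality (2) gives $L_k\le n\mu$. ∎

## 5 A matching lower bound

For $n=1$, Theorem 1 gives $\tilde O(k(1+\sqrt{L_k/\mu}))$, whereas quadratics require only $\tilde O(k+\sqrt{L_k/\mu})$. We now show that this difference is unavoidable. The proof follows the resisting oracle technique of Nemirovski and Yudin [5], with a smoothing that is local in the sense of Guzmán and Nemirovski [20]. To control the spectrum, we nest two such smoothings at very different scales.

**Theorem 2 (Lower bound).** *Let $r,T\ge1$ be integers and $d\ge2rT$. There are $\mu,L>0$ with $L/\mu=O(r^3T^6)$ such that the following holds. For every deterministic method that makes fewer than $rT$ oracle calls, some instance of (1) with $n=1$ and $\psi=\frac\mu2\|\cdot\|^2$ satisfies*

$$
L_{2r}/\mu\le16T^2\big(2+\log(1+T)\big)\qquad\text{and}\qquad f(\hat x)-f^*\ge\tfrac12\big(f(0)-f^*\big)>0,
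$$

*where $\hat x$ is the output of the method.*

Consequently, for $k\ge2$ and large $Q$, halving the error on the class $L_k/\mu\le Q$ takes $\Omega(k\sqrt{Q/\log Q})$ calls. On these instances, $\Lambda=O(\log(kQ))$, so Theorem 1 is tight up to logarithmic factors.

*Proof.* Set

$$
K=rT,\quad\beta=\log(1+T),\quad s=\beta+2,\quad\eta=\frac1{12TK^2},\quad\mu=\frac1{8KTs},\quad L=2+\frac1\eta .
$$

**Two smoothed maxima.** Let $\omega(a)=\int_0^a\log(1+T\xi)\,d\xi$. For $u\in\mathbb R^T$ and $y\in\mathbb R^r$, define

$$
\phi(u)=\max_p\Big\{\langle p,u\rangle-\sum_t\omega(p_t)\Big\},\qquad\Theta(y)=\max_\pi\Big\{\langle\pi,y\rangle-\frac\eta2\|\pi\|^2\Big\},
$$

where $p$ and $\pi$ range over probability vectors. Both functions are convex and nondecreasing, and their gradients are the maximizers. On $[0,1]$, we have $0\le\omega'\le\beta$ and $\frac12\le\omega''\le T$. Thus $\phi$ is $2$-smooth, $\Theta$ is $1/\eta$-smooth, and

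$$
\max u-\beta\le\phi(u)\le\max u,\qquad\max y-\eta/2\le\Theta(y)\le\max y.\tag{12}
$$

The optimality conditions give $p_t=\frac1T(e^{u_t-\zeta}-1)_+$. The multiplier $\zeta$ is determined by $\sum_tp_t=1$; it is nondecreasing in $u$ and at least $\max u-\beta$. Together with the analogous conditions for $\pi$, this shows that

$$
u_t\le\max u-\beta\ \Rightarrow\ p_t=0,\qquad y_j\le\max y-\eta\ \Rightarrow\ \pi_j=0.\tag{13}
$$

The monotonicity of $\zeta$ also gives $\partial p_t/\partial u_t\le p_t+1/T$ wherever the derivative exists. Hence $\operatorname{tr}\nabla^2\phi\le2$ almost everywhere.

We need one more property:

$$
p_t>0\quad\Rightarrow\quad\phi(u+e_t/K)\ge\phi(u)+3\eta.\tag{14}
$$

To see this, test the vector $(1-a)p+ae_t$ in the definition of $\phi(u+e_t/K)$. Since $p_t>0$, the objective defining $\phi(u)$ has zero derivative at $p$ in the direction $e_t-p$. Using $\omega''\le T$ and $\|e_t-p\|^2\le2$, the value obtained is at least $\phi(u)-Ta^2+a/K$. The choice $a=1/(2TK)$ gives (14).

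**The instances.** For $j\le r$ and $t\le T$, take orthonormal vectors $v_{jt}$ and offsets $b_{jt}\in[-ts-1,-ts]$. Let

$$
u_{jt}(x)=\langle v_{jt},x\rangle+b_{jt},\qquad\phi_j(x)=\phi(u_{j1}(x),\dots,u_{jT}(x)),\qquad f_1=\Theta(\phi_1,\dots,\phi_r).
$$

The function $f_1$ is convex, with gradient $\sum_j\pi_j\nabla\phi_j=\sum_{j,t}\pi_jp_{jt}v_{jt}$. The $\phi_j$ are $1$-Lipschitz, $2$-smooth and depend on orthogonal subspaces, so $f_1$ is $L$-smooth. Almost everywhere,

$$
\nabla^2f_1=\sum_j\pi_j\nabla^2\phi_j+\sum_j\nabla\phi_j\,\nabla\pi_j^\top .
$$

The first sum is positive semidefinite with trace at most $2$. The quadratic form of the second vanishes on vectors orthogonal to the $r$ gradients $\nabla\phi_j$. Discarding these gradients and the $r-1$ leading eigenvectors of the first sum gives $L_{2r}\le2/r$. Thus $L_{2r}/\mu\le16T^2s$.

**The resisting oracle.** A pair $(j,t)$ is *revealed* once $v_{jt}$ and $b_{jt}$ are fixed, and *hidden* before that. Within each block $j$, pairs will be revealed in increasing order of $t$. Let $x_\tau$ be the $\tau$-th query, with $\tau<K$. The oracle commits to the following rule: every pair still hidden after this query will satisfy

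$$
v_{jt}\perp x_1,\dots,x_\tau\qquad\text{and}\qquad b_{jt}\le-ts-\tau/K.\tag{15}
$$

To answer at $x_\tau$, the oracle forms a trial array $u$. It uses the true values for the revealed pairs and the values $-ts-\tau/K$ for the hidden ones. By (13), only the first hidden pair of a block can have $p_{jt}>0$. There are two cases.

*(a) All hidden pairs have $\pi_jp_{jt}=0$.* The oracle returns the value and gradient computed from the trial array, which involve only revealed vectors. Viewed as a function of the array, $f_1$ is convex, nondecreasing and differentiable, and its partial derivatives in the hidden entries vanish. Lowering these entries can therefore neither raise nor reduce its value. The same tangent plane touches at the lowered array, so the gradient is unchanged as well. The answer is thus correct for every completion that satisfies (15).

*(b) Some hidden pair has $\pi_jp_{jt}>0$.* The oracle reveals one such pair. It sets $b_{jt}=-ts-(\tau-1)/K$, and takes $v_{jt}$ orthogonal to $x_1,\dots,x_\tau$ and to the vectors already revealed. This respects all earlier commitments and raises the trial entry $u_{jt}$ by $1/K$. Before this change, $\phi_j$ was within $\eta$ of the largest block value, by (13). By (14), it now exceeds all the others by at least $2\eta$, so $\pi=e_j$. The remaining hidden entries of block $j$ lie at least $s$ below $u_{jt}$, and have zero weight. The oracle can now answer as in case (a).

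**Conclusion.** Each query reveals at most one pair, so some pair is hidden when the method stops. Give all hidden pairs the offsets $-ts-1$, and complete the orthonormal family with vectors orthogonal to all queries and to $\hat x$. This is possible because $d\ge2K$. By (12),

$$
f(\hat x)\ge-Ts-1-\beta-\eta/2\ge-2Ts,\qquad-2Ts\le f(0)\le0 .
$$

At the point $x=-8Ts\sum_{j,t}v_{jt}$, we have $f(x)\le-8Ts+\frac\mu2K(8Ts)^2=-4Ts$. Hence $f^*<f(0)$ and $f(\hat x)\ge\frac12(f^*+f(0))$, which is the claim. ∎

## 6 Discussion and concluding remarks

A variable metric proximal point method can go beyond Nesterov's acceleration on composite finite sums, even when the directions of large curvature move freely. The price of this freedom is a multiplicative factor $k$, and for a single function this price is necessary.

Our guarantees concern oracle calls. The algorithm also minimizes known models involving $\psi$, as in (6), and computes Gaussian centroids, which reduce to integrals in dimension at most $N=\tilde O(k)$. We have assumed that these operations are exact and have not bounded their arithmetic cost. They are heavier than the updates of QuickeNing, and we make no claim about practical speed.

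Theorem 2 covers deterministic methods, $n=1$, and one pair $(k,L_k)$ at a time. We do not know whether the product $k\sqrt n$ is necessary when both factors are large, or whether the exponent in Corollary 2 is optimal.
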